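# A CLOSED-FORM POTENTIAL FOR THE CYCLIC REPRESENTATION OF DIVERGENCE-FREE FIELDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof that a smooth vector field on $\mathbb{R}^n$ is divergence-free exactly when it has the form $f_i=\partial_{i+1}g_i-\partial_{i-1}g_{i-1}$, with indices modulo $n$. This is the main theorem of Anonymous (2026), and it also follows from an older decomposition of Feng & Shang (1995). Both earlier proofs construct $n-1$ potentials in turn. The last one must satisfy two equations, so it needs a compatibility argument and a correction term. We remove this stage by using $n$ potentials, all given by the same explicit formula. The verification consists of computing two partial derivatives of that formula.

## 1 INTRODUCTION

Incompressible flows, volume-preserving dynamics and certain self-supervised denoisers are all described by vector fields $f:\mathbb{R}^n\to\mathbb{R}^n$ that solve

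$$\operatorname{div} f\triangleq\sum_{i=1}^n\partial_i f_i=0\,.\tag{E$_0$}$$

For $n=3$, the smooth solutions are the curls. Anonymous (2026) proves two analogues in arbitrary dimension. The main one, their Theorem 2, arranges the coordinates in a cycle and writes each $f_i$ as a difference of two partial derivatives. Their network architecture and its extension to Poisson noise both rest on it.

The substance of that theorem is the existence of a potential $g$ for a given $f$. In this paper, we show that one may take

$$g_i=I_{i+1}\big(f_i+I_i s_{i-1}\big)\,,\qquad s_i=\partial_1f_1+\dots+\partial_if_i\,,\tag{1}$$

for every $i$ modulo $n$, where $I_j$ integrates from $0$ in the variable $x_j$. Equation (E$_0$) is used only once, to say that $s_n=s_0=0$. Our contributions are:

1. A self-contained proof of the cyclic representation theorem at full strength, with no recursion, no exceptional potential and no correction term.
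2. Short proofs, by the same rules of calculus, of the other representation theorem of Anonymous (2026) and of the Feng–Shang decomposition.
3. A description of the fields that are represented when the permutation is not a single cycle.

## 2 RELATED WORK

**Representing divergence-free fields** By the Poincaré lemma, a smooth solution of (E$_0$) is the row-wise divergence of an antisymmetric matrix field, a form used for learning by Richter-Powell et al. (2022). Sparse versions have long been known in geometric integration (Feng & Wang, 1994; McLachlan & Quispel, 1998; Xue & Zanna, 2012). The closest is due to Feng & Shang (1995): every divergence-free field is a sum of $n-1$ fields, the $i$-th of which is Hamiltonian in $(x_i,x_{i+1})$. Up to sign, this is the cyclic representation with $g_n=0$. It therefore implies Theorem 2 of Anonymous (2026), where it is not cited.

**Earlier proofs** The simplest proof we know of is that of Feng and Shang, as presented by Hairer et al. (2006, Section VI.9). In our notation, it has three steps.

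1. Define $g_1=I_2f_1$ and, recursively, $g_i=I_{i+1}(f_i+\partial_{i-1}g_{i-1})$ for $i\le n-2$.
2. Two equations remain for the single unknown $g_{n-1}$. Show by induction that $\partial_i\partial_{i+1}g_i=s_i$ for $i\le n-2$, and deduce from (E$_0$) that these two equations are compatible.
3. Solve them as in the planar Poincaré lemma, which adds to $g_{n-1}$ an integral of $f_n$ restricted to $x_n=0$.

Anonymous (2026, Eqs. (51)–(71)) uses the same recursion, puts two correction terms in the last potential, and recovers the remaining equation from a telescoping sum and an initial value.

Our formula is indebted to these arguments. For $i\le n-2$, it gives the same functions as step 1, and the sums $s_i$ already occur in step 2. Its special case $g_i=I_{i+1}f_i$, for fields with all $\partial_if_i=0$, is essentially the remark on blind-spot functions in Anonymous (2026). What we add is that (1), continued unchanged through $i=n-1$ and $i=n$, solves all $n$ equations. One direct computation then replaces the three steps.

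## 3 THEORY

For $u\in C^\infty(\mathbb{R}^n,\mathbb{R})$, let

$$I_ju(\boldsymbol{x})=\int_0^{x_j}u(x_1,\dots,x_{j-1},\xi,x_{j+1},\dots,x_n)\,d\xi\,.\tag{2}$$

The substitution $\xi=tx_j$ shows that $I_ju$ is smooth. The fundamental theorem of calculus and differentiation under the integral sign give

$$\partial_jI_ju=u\qquad\text{and}\qquad\partial_iI_ju=I_j\partial_iu\quad(i\neq j)\,.\tag{3}$$

These two rules and the symmetry of second derivatives are all that we need. Theorems 1 and 2 keep the numbers they have in Anonymous (2026), and the proofs are collected in Appendix B.

### 3.1 DIVERGENCE-FREE FIELDS HAVE DIVERGENCE-FREE PRIMITIVES

The first representation singles out a direction $\boldsymbol{v}$. It follows once $f$ has a divergence-free primitive in that direction.

**Theorem 1** (Anonymous, 2026). *Fix $n\ge2$ and a nonzero $\boldsymbol{v}\in\mathbb{R}^n$. A field $f\in C^\infty(\mathbb{R}^n,\mathbb{R}^n)$ satisfies (E$_0$) if and only if, for some $g\in C^\infty(\mathbb{R}^n,\mathbb{R}^n)$ with Jacobian matrix $\boldsymbol{J}_g$,*

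$$f=\boldsymbol{J}_g\boldsymbol{v}-(\operatorname{div}g)\,\boldsymbol{v}\,.\tag{4}$$

For $\boldsymbol{v}=\boldsymbol{e}_1$, the first canonical basis vector, our potential differs from that of Anonymous (2026, Lemma 1) only in its first component. This change makes $\operatorname{div}g$ vanish and shortens the verification. Theorem 1 is not used in what follows.

### 3.2 ONE FORMULA GIVES EVERY POTENTIAL AROUND THE CYCLE

Formula (1) can be found by working backwards. If $f_i=\partial_{i+1}g_i-\partial_{i-1}g_{i-1}$, then the functions $\partial_if_i$ are the successive differences of the mixed derivatives $\partial_i\partial_{i+1}g_i$. It is natural to ask that these mixed derivatives be the partial sums $s_i$, and the easiest way to arrange this is $\partial_{i-1}g_{i-1}=I_is_{i-1}$. The equation for $f_i$ then becomes $\partial_{i+1}g_i=f_i+I_is_{i-1}$, and one integration gives (1). The proof of the next theorem checks this guess.

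**Theorem 2** (Feng & Shang, 1995; Anonymous, 2026). *Fix $n\ge2$ and a cyclic permutation $\pi$ of $\{1,\dots,n\}$, that is, a single cycle of length $n$. A field $f\in C^\infty(\mathbb{R}^n,\mathbb{R}^n)$ satisfies (E$_0$) if and only if, for some $g\in C^\infty(\mathbb{R}^n,\mathbb{R}^n)$,*

$$f_i=\partial_{\pi(i)}g_i-\partial_{\pi^{-1}(i)}g_{\pi^{-1}(i)}\qquad\text{for all } i\in\{1,\dots,n\}\,.\tag{5}$$

*In matrix form, with $\boldsymbol{P}_\pi\boldsymbol{e}_j=\boldsymbol{e}_{\pi(j)}$, this reads $f=\operatorname{diag}(\boldsymbol{J}_g\boldsymbol{P}_\pi)-\boldsymbol{P}_\pi\operatorname{diag}(\boldsymbol{J}_g)$.*

The earlier proofs set one component of $g$ to zero at the outset, and this is what leaves two equations for one unknown. The theorem does not ask for this normalization. If it is wanted, it can be imposed afterwards.

**Corollary 1** (Feng & Shang, 1995). *In Theorem 2, one may require $g_n=0$.*

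The proof also applies to each cycle of an arbitrary permutation.

**Corollary 2.** *Let $\pi$ be any permutation of $\{1,\dots,n\}$. A smooth field $f$ has the form (5) with $g$ smooth if and only if $f_i=0$ for every fixed point $i$ of $\pi$, and $\sum_{i\in C}\partial_if_i=0$ for every cycle $C$ of length at least two.*

**Remarks** 1) For $n=2$, the function $\psi=g_1-g_2$ satisfies $f=(\partial_2\psi,-\partial_1\psi)^\top$. The planar Poincaré lemma, which is an ingredient of the Feng–Shang proof, is thus a special case of our computation. 2) The network of Anonymous (2026) uses a permutation with several cycles, and its authors note that the output is still divergence-free. Corollary 2 identifies what this choice excludes. One example is $x_i\boldsymbol{e}_i-x_j\boldsymbol{e}_j$ with $i$ and $j$ in different cycles.

## 4 CONCLUSION

We proved the cyclic representation of divergence-free fields by writing down a potential and differentiating it. The compatibility argument and the correction terms of earlier proofs come from leaving one of the $n$ potentials unused. When all are used, the same computation verifies every component.

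## AI USE STATEMENT

This paper, including its proofs, was written by an AI model.

## A LIMITATIONS

Like the earlier constructions, ours integrates along coordinate lines. It works on $\mathbb{R}^n$ and, after a translation, on any open box, but not on arbitrary domains.

The account in Section 2 of the proof in Feng & Shang (1995) and Hairer et al. (2006) is based on recollection and on later descriptions of it. None of the proofs below depends on that account.

## B PROOFS

**Proof of Theorem 1.**

Write $\partial_{\boldsymbol{v}}=\sum_jv_j\partial_j$. This operator commutes with $\operatorname{div}$, and $\partial_{\boldsymbol{v}}g=\boldsymbol{J}_g\boldsymbol{v}$.

($\Leftarrow$) From (4), $\operatorname{div}f=\operatorname{div}\partial_{\boldsymbol{v}}g-\partial_{\boldsymbol{v}}\operatorname{div}g=0$.

($\Rightarrow$) A change of basis conjugates Jacobian matrices, so it preserves their traces and the form of (4). We may thus assume $\boldsymbol{v}=\boldsymbol{e}_1$. With $I_1$ acting on each component, set

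$$r=\operatorname{div}(I_1f)\,,\qquad g=I_1f-(I_2r)\,\boldsymbol{e}_2\,.\tag{6}$$

Then $\partial_1r=\operatorname{div}f=0$. By (3), $\partial_1g=f-(I_2\partial_1r)\boldsymbol{e}_2=f$ and $\operatorname{div}g=r-r=0$, which gives (4). □

**Proof of Theorem 2.**

Renumber the coordinates and components so that $\pi(i)=i+1$, with indices modulo $n$.

($\Leftarrow$) From (5), $\partial_if_i=\partial_i\partial_{i+1}g_i-\partial_{i-1}\partial_ig_{i-1}$, and these differences sum to zero around the cycle.

($\Rightarrow$) Let $s_i=\sum_{j=1}^i\partial_jf_j$ for $0\le i\le n$. By (E$_0$), $s_n=0=s_0$, so the index of $s$ may also be read modulo $n$. For every $i$, define the smooth function

$$g_i=I_{i+1}\big(f_i+I_is_{i-1}\big)\,.$$

Since $n\ge2$, the indices $i$ and $i+1$ are distinct, and (3) gives

$$\partial_{i+1}g_i=f_i+I_is_{i-1}\,,\tag{7}$$

$$\partial_ig_i=I_{i+1}\big(\partial_if_i+s_{i-1}\big)=I_{i+1}s_i\,.\tag{8}$$

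Subtracting (8) at index $i-1$ from (7) leaves $\partial_{i+1}g_i-\partial_{i-1}g_{i-1}=f_i$. □

**Proof of Corollary 1.**

Renumber as above, keeping the index $n$ fixed, and take $g$ from (1). Equation (5) says that

$$f=\sum_{i=1}^nX_i(g_i)\,,\qquad\text{where}\quad X_i(u)=(\partial_{i+1}u)\,\boldsymbol{e}_i-(\partial_iu)\,\boldsymbol{e}_{i+1}\,.\tag{9}$$

Let $r=f_n+I_ns_{n-1}$, so that $\partial_nr=s_n=0$. By (7) and (8), $X_n(g_n)=r\boldsymbol{e}_n$. By (3), $X_{n-1}(-I_{n-1}r)=r\boldsymbol{e}_n$ as well. Replacing $g_n$ by $0$ and $g_{n-1}$ by $g_{n-1}-I_{n-1}r$ therefore leaves the sum in (9) unchanged. □

**Proof of Corollary 2.**

The equations (5) with $i$ in a cycle $C$ involve only the $g_j$ with $j\in C$, so the cycles can be treated separately. At a fixed point, (5) reads $f_i=0$. For a cycle of length $m\ge2$, number its elements $1,\dots,m$ in cyclic order. The proof of Theorem 2 then applies with indices modulo $m$ and with $\sum_{i\in C}\partial_if_i$ in place of $\operatorname{div}f$. The potentials are smooth in all $n$ variables, because each $I_j$ preserves $C^\infty(\mathbb{R}^n,\mathbb{R})$. □
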